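# A note on how often the choice of exogenous variables yields an acyclic causal ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system of $k$ structural equations in $n\ge k$ variables acquires a causal ordering only after $n-k$ variables are made exogenous. We ask for the largest possible fraction of these $\binom nk$ choices for which Simon's causal ordering algorithm returns an ordinary acyclic causal graph. As $k\to\infty$, the answer is $\exp(-\Theta(k^{1/3}))$, provided that $n\ge 320k^{5/3}$. The lower bound holds for all $n\ge k$, in the form $\exp(-(\kappa+o(1))k^{1/3})$, where $\kappa=5.567\ldots$ is given by the first zero of the Airy function. This constant is optimal for the expected fraction in random systems whose variables are drawn independently from a distribution that treats all equations alike. The main step is an upper bound valid for every distribution, symmetric or not.

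## 1. Introduction

Simon's causal ordering algorithm (COA) [17] sorts the variables of a self-contained system of equations into clusters and orders the clusters. Dash and Druzdzel [4] proved that every one-to-one assignment of variables to equations agrees with its output. Their Corollary 1 singles out the best case: every cluster is a single variable exactly when the causal graph is acyclic, and the equations then determine the whole graph.

In their closing section they observe that a system is usually under-constrained. With $n$ variables and $k$ equations, there can be as many as $\binom nk$ ways to select the exogenous variables. In this note we put the two observations together and ask how many of the selections can fall into the best case.

### 1.1. Preliminaries

Call a choice of exogenous variables *recursive* if COA resolves the resulting system into single variables. Let $R(n,k)$ be the largest number of recursive choices in any system with $n$ variables and $k$ equations. The ratio $R(n,k)/\binom nk$ measures how freely a fixed set of mechanisms can let us manipulate some variables and release others without creating feedback.

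Let $a_1=-2.338\ldots$ be the largest zero of the Airy function, and put
$$\gamma=2^{-1/3}|a_1|,\qquad \kappa=3\gamma=5.567\ldots$$
Our main result, Theorem 3, states that
$$\exp\bigl(-(\kappa+o(1))k^{1/3}\bigr)\;\le\;\frac{R(n,k)}{\binom nk}\;\le\;4\sqrt k\,\exp\bigl(-k^{1/3}/320\bigr).$$
The first inequality holds for all $n\ge k$, and the second for $n\ge320k^{5/3}$.

Both come from results on the probability that $k$ independent random subsets of a $k$-set, with a common distribution, have an incidence matrix that can be permuted to triangular form with nonzero diagonal. Theorem 1 bounds this probability for every distribution. Theorem 2 shows that its maximum over permutation-invariant distributions is $\exp(-(\kappa+o(1))k^{1/3})$.

### 1.2. Previous work

Most work on COA takes the exogenous variables as given. It concerns independence of the assignment [4,15], complexity [9], and the probabilistic and interventional meaning of the output [2,14]. Lu, Druzdzel and Leong [11] extend COA to under-constrained systems, and Druzdzel and van Leijen [6] study reversible mechanisms. We know of no work on the extremal function $R(n,k)$.

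The best upper bound that we can extract from the literature comes from matroid theory. A recursive choice has an incidence matrix that is nonsingular modulo 2, so it is a basis of a binary matroid. The bounds of Alon [1] and of van der Pol, Walsh and Wigal [19] then give $R(n,k)\le(0.2887\ldots+o(1))\,n^k/k!$. That constant is sharp for binary matroids, so this argument does not show that the fraction tends to zero.

The probabilistic problem is familiar in coding theory. It asks for the probability that a fountain code, without precoding, is decoded by peeling from exactly $k$ received symbols. Permutation-invariant distributions are Luby's LT codes [12], and our lower bound uses his ideal soliton distribution. Maneva and Shokrollahi [13] compute decoding probabilities for a given LT code, and Hyytiä, Tirronen and Virtamo [10] optimize the distribution for small $k$. Darling and Norris [3] obtain limit theorems for peeling in symmetric Poisson hypergraphs. To our knowledge, neither the asymptotics of the optimum at exactly $k$ symbols nor a stretched-exponential bound for arbitrary distributions has been published.

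Several of our tools are borrowed. Changing the measure only on what an exploration reveals is a technique from percolation; see Dewan and Muirhead [5]. Lemma 5 is a version of Sellke's threshold construction [16], and the volume in it was studied by Stanley and Pitman [18]. The Airy function governs Brownian motion above a wall in a linear potential [8], and it produces similar stretched exponentials in enumeration [7].

### 1.3. Notation

As in [4], $\mathrm{Params}(e)$ is the set of variables in equation $e$. For a variable $v$ of a system $E$, its *occurrence set* is the nonempty set
$$\mathrm{Occ}(v)=\{e\in E: v\in \mathrm{Params}(e)\}.$$
A *total causal mapping* is a bijection $\phi$ from variables to equations with $\phi(v)\in\mathrm{Occ}(v)$. One exists exactly when the system is self-contained [15]. The graph $\mathrm{DiG}(\phi)$ has an arc into $v$ from every other variable of $\phi(v)$.

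If $\lambda$ assigns nonnegative weights to sets, then $\lambda(D)$ is the weight of a collection $D$ of sets, and $|\lambda|$ is the total weight. Logarithms are natural, and $o(1)$ refers to $k\to\infty$ unless stated otherwise.

### 1.4. Choosing exogenous variables: Examples

Consider a resistor described by the two equations $P=VI$ and $V=Ir$. All six choices of two exogenous variables give self-contained systems. Five are recursive, but fixing $P$ and $r$ leaves $V$ and $I$ strongly coupled. With two equations there are only three possible occurrence sets, and a choice is recursive exactly when the two endogenous variables have different ones. Hence $R(4,2)=5$, and $R(n,2)/\binom n2\to2/3$ as $n\to\infty$.

For large $k$ the obvious systems do badly. If every variable occurs in every equation, all choices are self-contained and none is recursive. If the equations share no variables, at most $(n/k)^k$ choices are recursive. For large $n$ this is a fraction of about $\exp(-k)$. For $n=2k$ it is $2^k$ choices, whereas Theorem 3 gives $R(2k,k)\ge4^{k-O(k^{1/3})}$.

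## 2. Recursive choices and peeling

**Definition 1** (*recursive choice*). Let $E$ have $k$ equations. A *choice* is a set $B$ of $k$ variables, which are to remain endogenous. Let $E_B$ be $E$ together with an equation $x=x_0$ for each variable $x\notin B$. The choice is *recursive* if $E_B$ is self-contained and COA returns a total causal mapping on it.

**Definition 2** (*triangular family*). A multiset of subsets of an $m$-set $U$ is *triangular* if its members can be listed as $c_1,\dots,c_m$, and the elements of $U$ as $e_1,\dots,e_m$, so that $e_i\in c_i\subseteq\{e_1,\dots,e_i\}$ for all $i$.

The members of a triangular family are necessarily distinct.

**Lemma 1.** *A choice $B$ is recursive iff the occurrence sets in $E$ of its variables form a triangular family.*

**Proof.** By Corollary 1 of [4], $B$ is recursive iff $E_B$ has a total causal mapping $\phi$ with acyclic graph. Any total causal mapping sends each exogenous variable to its own added equation, and so sends $B$ onto $E$. Exogenous variables lie on no cycle. The children of $v\in B$ are the variables assigned to $\mathrm{Occ}(v)\setminus\{\phi(v)\}$. A listing of $B$ with children before parents is therefore the same as a listing in Definition 2. □

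**Definition 3** (*random families*). For a probability distribution $\mu$ on the nonempty subsets of a $k$-set, $p(\mu)$ is the probability that $k$ independent draws form a triangular family.

For nonnegative weights $\lambda$ on all subsets of a finite set $U$, the *Poisson family* contains an independent Poisson number of copies of each set $c$, with mean $\lambda(c)$. We write $q(\lambda)$ for the probability that it is triangular.

Let $Z(\lambda)$ be the sum of $\prod_{c\in F}\lambda(c)$ over all triangular families $F$. Then $p(\mu)=k!\,Z(\mu)$ and $q(\lambda)=\exp(-|\lambda|)Z(\lambda)$. Since $Z$ is homogeneous of degree $k$ on a $k$-set, Stirling's bounds give
$$q(k\mu)\le p(\mu)\le 3\sqrt k\;q(k\mu).\tag{1}$$

We test triangularity by running COA in reverse, from effects to causes.

**Definition 4** (*peeling*). Start with $S_0=\emptyset$. In round $i\ge1$, *expose* the collection $D_i$ of all sets $c\subseteq U$ that satisfy $|c\setminus S_{i-1}|\le1$ and were not exposed before. Reveal how many copies of each are in the family. Let $X_i$ be the total number of these copies, and let $S_i$ be their union with $S_{i-1}$. Put $\Lambda_i=\lambda(D_i)$. The round is *clean* if $|S_i|-|S_{i-1}|=X_i$.

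In a clean round each revealed copy adds one new element, and different copies add different elements. If $X_i=0$, nothing is exposed afterwards. The first $i-1$ rounds determine $D_i$. Conditionally on those rounds, the multiplicities of the sets not yet exposed are still independent Poisson variables with their original means.

**Lemma 2.** *A family is triangular iff all rounds are clean and $S_i=U$ for some $i$. In that case every subset of $U$ is eventually exposed.*

**Proof.** Once $S_i=U$, every set has been exposed by round $i+1$. If all rounds are also clean, listing the copies by round shows that the family is triangular.

Conversely, for a triangular family, induction gives $e_1,\dots,e_i\in S_i$, so peeling reaches $U$. The numbers $|S_i|-|S_{i-1}|$ and $X_i$ both sum to $|U|$. The former never exceeds the latter, so they are equal in every round. □

Peeling can be restarted. Given the first $i$ rounds, delete the elements of $S_i$ from all unexposed sets. The result is a Poisson family on $U\setminus S_i$ with total weight $|\lambda|-\Lambda_1-\dots-\Lambda_i$, and its rounds are the remaining rounds of the original family.

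## 3. The number of recursive choices

### 3.1. Arbitrary distributions

Peeling can fail in two ways. A round that exposes much weight is unlikely to be clean, and a long run of light rounds has a fixed chance of failing. The exponent $1/3$ comes from balancing the two.

**Lemma 3.** *If $|U|\le k$ and $|\lambda|\le k$, then round $i$ is clean with conditional probability at most $\exp(-\Lambda_i^2/(4k))$, given the earlier rounds.*

**Proof.** Let $\nu_e$ be the weight of the sets $c\in D_i$ with $c\setminus S_{i-1}=\{e\}$. By the inequality of arithmetic and geometric means, the probability is
$$\exp(-\Lambda_i)\prod_e(1+\nu_e)\le\exp(-\Lambda_i)(1+\Lambda_i/k)^k.$$
Now use $x-\log(1+x)\ge x^2/4$ for $0\le x\le1$. □

The second estimate is harder. Without symmetry, $\Lambda_i$ can depend on the whole history, and one might hope to choose $\lambda$ so that peeling corrects its own fluctuations. The next lemma limits any such correction.

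**Lemma 4.** *Let $g\ge1$ be an integer and $T=g^2/8$. Let $H$ be the event that rounds $1,\dots,g$ are clean, $X_g\ge1$, and $\Lambda_1+\dots+\Lambda_g\le T$. Then $\mathbb P(H)\le0.78$ for every $\lambda$.*

**Proof.** Put $s_i=(1-i/g)^2$ for $0\le i\le g$, and $\rho_i=s_i/s_{i-1}$ for $1\le i\le g$. Then $\rho_g=0$ and
$$s_{i-1}(1-\rho_i)^2=\frac{(\sqrt{s_{i-1}}-\sqrt{s_i})^2(\sqrt{s_{i-1}}+\sqrt{s_i})^2}{s_{i-1}}\le\frac4{g^2}.\tag{2}$$

Define *thinned peeling* of the same family as follows. Each copy revealed in round $i$ is retained independently with probability $\rho_i$, and only retained copies enlarge the current set. No set is exposed twice. We mark the quantities of thinned peeling with primes.

*Change of measure.* The *record* of a run lists the number of retained copies of each set exposed in rounds $1,\dots,g$, where ordinary peeling retains everything. In both procedures, the exposed sets are the same functions of the preceding record. Thinning multiplies the Poisson means in round $i$ by $\rho_i$. The law of the thinned record therefore has density
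$$L=\prod_{i=1}^g\rho_i^{X_i}\exp\bigl((1-\rho_i)\Lambda_i\bigr)$$
with respect to the law of the ordinary record, with $0^0=1$.

Let $K=\sum_{i\le g}(1-\rho_i)^2\Lambda_i$. Given the earlier rounds, the square of the $i$th factor of $L$ has mean $\exp((1-\rho_i)^2\Lambda_i)$. Hence $\mathbb E[L^2\exp(-K)]=1$. Since $L$ vanishes unless $X_g=0$, the Cauchy–Schwarz inequality gives
$$\mathbb E\exp(-K'/2)=\mathbb E[L\exp(-K/2)]\le\sqrt{\mathbb P(X_g=0)}\le\sqrt{1-\mathbb P(H)}.\tag{3}$$

*Comparison of the two runs.* Fix a family in $H$, so that only the thinning is random. For $e\in S_g$, let $t(e)$ be the round in which ordinary peeling adds $e$, and let $c_e$ be the unique copy that adds it. Put $t(e)=\infty$ for the other elements.

We claim that every copy revealed in thinned round $i\le g$ equals $c_e$ for some $e$ with $t(e)=i$, and that it adds exactly $e$ if retained. Assume this for the earlier rounds, so that $S'_{i-1}\subseteq S_{i-1}$. A copy revealed in thinned round $i$ is then revealed in some ordinary round $j\le i$. That round is clean, so the copy is $c_e$ with $t(e)=j$, and its other elements have $t\le j-1$.

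By the induction hypothesis no other copy can have added $e$, so $e\notin S'_{i-1}$. Hence $c_e\setminus\{e\}\subseteq S'_{i-1}$. By the hypothesis again, these elements were added in their ordinary rounds, so they lie in $S'_{j-1}$. Thus $c_e$ is exposed by thinned round $j$. This forces $j=i$ and proves the claim.

If $2\le t(e)\le g$, then $c_e$ contains an element added in ordinary round $t(e)-1$. Following such elements backwards gives a fixed chain of copies, one from each of the rounds $1,\dots,t(e)$. All of them must be retained for $e$ to be added. Consequently, for $e\in S_g$,
$$\mathbb P(\text{thinned peeling adds }e)\le\rho_1\cdots\rho_{t(e)}=s_{t(e)}.\tag{4}$$

*The mean of $K'$.* A set $c\in D'_i$ contributes $\lambda(c)(1-\rho_i)^2$ to $K'$, whether or not the family contains a copy of it. Since $S'_{i-1}\subseteq S_{i-1}$, only sets in $D_1\cup\dots\cup D_g$ can contribute. Their total weight is at most $T$.

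A set with $|c|\le1$ is exposed in round 1, and contributes at most $4\lambda(c)/g^2$ by (2).

For $|c|\ge2$, fix two elements $a,b\in c$ with the largest values of $t$. Suppose that $c\in D'_i$. Then $i\ge2$, and some element of $c$ was added in thinned round $i-1$. If that element is neither $a$ nor $b$, then $t(a),t(b)\ge i-1$. At least one of $a,b$ lies in $S'_{i-1}$, and it must then have been added in round $i-1$.

In every case, therefore, some $e\in\{a,b\}$ is added by thinned peeling and satisfies $t(e)=i-1$. By (2) and (4), the expected contribution of $c$ is at most $8\lambda(c)/g^2$.

Thus $K'$ has conditional mean at most $8T/g^2=1$ for every family in $H$. By Jensen's inequality, the left side of (3) is at least $\mathbb P(H)\exp(-1/2)$. So $\mathbb P(H)^2\le\exp(1)(1-\mathbb P(H))$, which implies $\mathbb P(H)\le0.78$. □

Together, the two lemmas cost a constant factor for every $O(k^{2/3})$ units of exposed weight.

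**Theorem 1.** *For every $k\ge1$ and every distribution $\mu$ on the nonempty subsets of a $k$-set,*
$$p(\mu)\le4\sqrt k\,\exp(-k^{1/3}/160).$$

**Proof.** Let $g=\lceil10k^{1/3}\rceil$ and $T=g^2/8$. Then $T<16k^{2/3}$ and $T^2/(4kg)=g^3/(256k)>3.9$. We prove that
$$q(\lambda)\le\exp(0.1-0.1|\lambda|/T)\qquad\text{whenever } |U|\le k,\ |\lambda|\le k.\tag{5}$$
The theorem then follows from (1).

We use induction on $\lceil|\lambda|/T\rceil$. The bound is trivial if $|\lambda|\le T$. Otherwise let $\tau$ be the first round with $\Lambda_1+\dots+\Lambda_\tau>T$, and call this sum $M$. Let $G$ be the event that $\tau$ is finite and rounds $1,\dots,\tau$ are clean. By Lemma 2, every triangular family lies in $G$. Restarting after round $\tau$ and applying the induction hypothesis, we see that it suffices to show
$$\mathbb E[\mathbf 1_G\exp(0.1M/T)]\le1.\tag{6}$$

Put $Q_i=\sum_{j\le i}\Lambda_j^2/(4k)$. By Lemma 3, $\exp(Q_i)$ times the indicator that the first $i$ rounds are clean is a nonnegative supermartingale. Hence $\mathbb E[\mathbf 1_G\exp(Q_\tau)]\le1$. We split $G$ into two parts.

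*Case 1: $\tau\le g$ or $M>2T$.* Here $Q_\tau\ge M^2/(4kg)$. If $\tau\le g$, this is the Cauchy–Schwarz inequality. If $M>2T$, it follows from $\Lambda_\tau>M/2$ and $g\ge4$. Therefore
$$Q_\tau\ge3.9(M/T)^2\ge0.1M/T+3.8,$$
and this part contributes at most $\exp(-3.8)<0.03$ to (6).

*Case 2: $\tau>g$ and $M\le2T$.* Something is exposed after round $g$, so $X_g\ge1$ and the event $H$ of Lemma 4 occurs. This part contributes at most $0.78\exp(0.2)<0.96$.

The two contributions sum to less than 1. □

### 3.2. Symmetric distributions

Call a distribution or weighting *symmetric* if the weight of a set depends only on its size. The *ideal soliton* $\mu_k^*$ of [12] is the symmetric distribution that gives size 1 probability $1/k$, and size $j$ probability $1/(j(j-1))$ for $2\le j\le k$.

Let $\lambda$ be symmetric on a $k$-set, with $\lambda(\emptyset)=0$. For $|S|=i-1$ and $e\notin S$, put
$$u_i=\lambda\{c:e\in c\subseteq S\cup\{e\}\}.$$
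Then $u_1\le\dots\le u_k$. Classifying sets by their last element in a fixed order gives $\sum_iu_i=|\lambda|$.

Let $\xi_1,\dots,\xi_k$ be independent exponential variables with mean 1, and put
$$Y_i=\sum_{j\le i}\frac{\xi_j}{k-j+1},\qquad w(z)=\exp(-z)\mathbf 1_{\{z\ge0\}}.$$
By Rényi's representation, the $Y_i$ are distributed as the order statistics of $k$ independent exponential variables with mean 1.

**Lemma 5.** *For such a symmetric $\lambda$,*
$$q(\lambda)=\mathbb E\prod_{i=1}^kw(u_i-Y_i).$$
*For $\lambda=k\mu_k^*$ we have $u_i=\mathbb EY_i$.*

**Proof.** Classify triangular families by their peeling chain $\emptyset=S_0\subsetneq\dots\subsetneq S_r=U$. A family with this chain is obtained by picking, for each $e\in S_i\setminus S_{i-1}$, a set $c$ with $e\in c\subseteq S_{i-1}\cup\{e\}$. For $i\ge2$ this set must not lie in $S_{i-2}\cup\{e\}$.

Put $b_0=0$ and $b_i=u_{|S_{i-1}|+1}$. The sets available for $e$ have total weight $b_i-b_{i-1}$. The chain thus contributes to $Z(\lambda)$ the volume of the box
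$$\{y\in(0,\infty)^U:\ b_{i-1}<y_e\le b_i\text{ for all } i \text{ and all } e\in S_i\setminus S_{i-1}\}.$$

A point $y$ lies in this box iff the recursion $S_i=\{e:y_e\le u_{|S_{i-1}|+1}\}$ produces the given chain. So the boxes are disjoint, and their union is the set of points for which the recursion reaches $U$.

Write $y_{(j)}$ for the $j$th smallest coordinate. If $y_{(j)}\le u_j$ for all $j$, the recursion grows at every step until it reaches $U$. If $y_{(j)}>u_j$ for some $j$, it never reaches size $j$. Hence $Z(\lambda)$ is the volume of $\{y:y_{(j)}\le u_j\text{ for all }j\}$. Multiplying by $\exp(-\sum_j u_j)$ and writing the volume as an integral against the exponential density gives the formula.

For $\lambda=k\mu_k^*$ we have $u_1=1/k$, and a set of size $j\ge2$ has weight
$$\frac{(j-2)!\,(k-j)!}{(k-1)!}=\int_0^1x^{j-2}(1-x)^{k-j}\,dx.$$
The difference $u_i-u_{i-1}$ is the weight of the sets consisting of two given elements and a subset of $i-2$ given others. By the binomial theorem, it equals $\int_0^1(1-x)^{k-i}dx=1/(k-i+1)$. □

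So the choice of a symmetric distribution only translates the steps of a fixed random walk. Translations preserve $L^2$ norms, which lets us treat all symmetric distributions at once.

**Theorem 2.** *Both $p(\mu_k^*)$ and the maximum of $p(\mu)$ over symmetric distributions equal $\exp(-(\kappa+o(1))k^{1/3})$.*

**Proof.** By (1) we may work with $q$. Write $z_i=u_i-Y_i$, with $z_0=0$, and let
$$\varphi(x)=\mathrm{Ai}\bigl(2^{1/3}(x-\gamma)\bigr).$$
This function vanishes at 0 and satisfies $\frac12\varphi''=(x-\gamma)\varphi$. On $(0,\infty)$ it is positive and has bounded derivatives. Fix $\varepsilon>0$.

*Upper bound.* Let $h_i$ be the density of $z_i-z_{i-1}$, which is a translate of $-\xi_i/m$ with $m=k-i+1$. Define operators on real $L^2(\mathbb R)$ by
$$A_if=\sqrt w\,\bigl(h_i*(\sqrt w f)\bigr).$$
Each has norm at most 1. We have $\|\sqrt w\|_2=1$ and $\|h_1\|_2^2=k/2$, so Lemma 5 gives
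$$q(\lambda)=\langle\sqrt w,\;A_k\cdots A_2(\sqrt w\,h_1)\rangle\le\sqrt k\prod_{i=2}^k\|A_i\|.\tag{7}$$

Whatever the translation, the Fourier transform of $h_i$ has modulus $(1+\omega^2/m^2)^{-1/2}$. This is the characteristic function of $\zeta/m$, where $\zeta$ is a product of two independent standard normal variables. Let $r_m$ be the density of $\zeta/m$. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$\|A_i\|\le\sup_{\|f\|_2=1}\langle\sqrt wf,\;r_m*(\sqrt wf)\rangle.$$

For any positive function $\Psi$ and real function $F$,
$$2F(z)F(z')\le F(z)^2\frac{\Psi(z')}{\Psi(z)}+F(z')^2\frac{\Psi(z)}{\Psi(z')}.$$
Apply this with $F=\sqrt wf$ and $\Psi(z)=\psi(z/\eta^2)$, where $\eta=m^{-1/3}$ and $\psi>0$. Since $r_m$ is even, we obtain
$$\|A_i\|\le\sup_{x\ge0}\ \exp(-\eta^2x)\,\frac{\mathbb E\,\psi(x+\eta\zeta)}{\psi(x)}.\tag{8}$$

Choose $\delta>0$ with $\delta\gamma\le\varepsilon\min_{0\le x\le\gamma}\varphi(x+\varepsilon)$. Put $\psi(x)=\varphi(x+\varepsilon)+\delta$ for $x\ge0$, and extend $\psi$ to a positive $C^3$ function on $\mathbb R$ with bounded third derivative. For $x\ge0$,
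$$(x-\gamma+2\varepsilon)\psi(x)-\tfrac12\psi''(x)=\varepsilon\varphi(x+\varepsilon)+\delta(x-\gamma+2\varepsilon)\ge0.$$

The variable $\zeta$ has mean 0, variance 1 and a finite third absolute moment. Also $\psi\ge\delta$ on $[0,\infty)$. For small $\eta$, Taylor's theorem therefore gives, uniformly in $x\ge0$,
$$\mathbb E\,\psi(x+\eta\zeta)\le\psi(x)+\tfrac12\eta^2\psi''(x)+O(\eta^3)\le\psi(x)\exp\bigl(\eta^2(x-\gamma+3\varepsilon)\bigr).$$
By (8), $\|A_i\|\le\exp(-(\gamma-3\varepsilon)m^{-2/3})$ once $m$ exceeds a constant depending only on $\varepsilon$. Since $\sum_{m<k}m^{-2/3}\sim3k^{1/3}$, the upper bound follows from (7) on letting $\varepsilon\to0$.

*Lower bound.* For the ideal soliton, $z_i=\sum_{j\le i}(1-\xi_j)/(k-j+1)$. Let $I=[\varepsilon,4\varepsilon]$. Say that the walk is *on course at $m$* if $m^{2/3}z_{k-m}\in I$. For a standard Brownian motion $W$ started at $x$, put
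$$J_t(x)=\mathbb E_x\Bigl[\exp\Bigl(-\int_0^tW_s\,ds\Bigr);\ W>0\text{ on }[0,t],\ \varepsilon<W_t<4\varepsilon\Bigr].$$

We use the standard fact that $-\frac12\,d^2/dx^2+x$ on $(0,\infty)$, with Dirichlet boundary condition, has discrete spectrum, and that its lowest eigenvalue $\gamma$ is simple with eigenfunction $\varphi$ (see, e.g., [8]). By the Feynman–Kac formula, $\exp(\gamma t)J_t$ converges in $L^2$ to a positive multiple of $\varphi$. The convergence is also uniform, because the semigroup at time 1 is dominated by the heat kernel and so maps $L^2$ boundedly into $L^\infty$. We can therefore fix $t$ such that
$$\inf_{x\in I}J_t(x)>\exp(-(\gamma+\varepsilon)t).$$

Suppose that the walk is on course at $m$, and consider its next $\ell=\lceil tm^{2/3}\rceil$ steps. Multiply space by $m^{2/3}$ and time by $m^{-2/3}$. If $m\to\infty$ and the rescaled starting point tends to $x$, then by Donsker's theorem the rescaled walk converges to $W$ on $[0,t]$. The sum of the corresponding $z_i$ converges jointly to $\int_0^tW_s\,ds$.

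The conditions in $J_t$ are open, and $I$ is compact. So there is an $m_0$ with the following property. For $m>m_0$ we have $\ell\le m/2$ and, from any position on course at $m$,
$$\mathbb E\Bigl[\prod_{i=k-m+1}^{k-m+\ell}w(z_i);\ \text{on course at }m-\ell\ \Big|\ z_{k-m}\Bigr]\ge\exp(-(\gamma+\varepsilon)t).$$
Each such block lowers $m^{1/3}$ by at least $t/3$. At most $3k^{1/3}/t$ blocks are therefore needed to reach $m\le m_0$.

To get on course initially, require $\xi_j\le1/2$ for the first $\ell_0=\lceil3\varepsilon k^{1/3}\rceil$ steps. This has probability at least $\exp(-\ell_0)$. Each of these increments lies between $1/(2k)$ and $(1+o(1))/k$. For large $k$ the walk is then on course at $k-\ell_0$, and the factors $w(z_i)$ collected so far have product $1-o(1)$.

To finish, require $\xi_j\le1$ for the remaining steps, of which there are at most $m_0$. This costs a factor independent of $k$. Altogether,
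$$q(k\mu_k^*)\ge\exp\bigl(-(3\gamma+6\varepsilon+o(1))k^{1/3}\bigr).$$
Letting $\varepsilon\to0$ completes the proof. □

### 3.3. Systems of equations

**Theorem 3.** *For all $n\ge k\ge1$,*
$$\binom nk\exp\bigl(-(\kappa+o(1))k^{1/3}\bigr)\le R(n,k)\le\frac{n^k}{k!}\,4\sqrt k\,\exp(-k^{1/3}/160),$$
*where the $o(1)$ term depends only on $k$. If $n\ge320k^{5/3}$, then*
$$R(n,k)\le\binom nk\,4\sqrt k\,\exp(-k^{1/3}/320).$$

**Proof.** Draw the occurrence sets of $n$ variables independently from $\mu_k^*$. By Lemma 1, the expected number of recursive choices is $\binom nk p(\mu_k^*)>0$. Some outcome has at least this many, and in that outcome every equation contains a variable. Theorem 2 gives the lower bound.

For any system, let $\mu$ be the distribution of the occurrence set of a uniformly random variable. A triangular family has no repeated member, so the system has exactly $p(\mu)\,n^k/k!$ recursive choices. Theorem 1 gives the upper bound.

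Finally, for $n\ge2k$,
$$\frac{n^k}{k!}=\binom nk\prod_{i<k}(1-i/n)^{-1}\le\binom nk\exp(k^2/n),\tag{9}$$
which yields the last statement. □

The exponent $1/3$ does not change if a limited amount of feedback is tolerated.

**Corollary 1.** *Let $k\ge2$, $n\ge320k^{5/3}$ and $0\le s\le k^{1/3}/(1280\log k)$. In any system with $n$ variables and $k$ equations, consider the choices $B$ for which $E_B$ has a total causal mapping whose cycles can all be broken by manipulating at most $s$ variables. They form a fraction at most $12\sqrt k\exp(-k^{1/3}/640)$ of all choices.*

**Proof.** Suppose that $j\le s$ variables of $B$ meet every cycle of $\mathrm{DiG}(\phi)$. Replace the occurrence set of each such variable $v$ by $\{\phi(v)\}$. This deletes its outgoing arcs and leaves a triangular family.

Let $N_j$ count the sets of $k-j$ variables whose occurrence sets can be completed to a triangular family by singletons. The number of choices in question is at most $\sum_{j\le s}N_jn^j$.

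Take $\mu$ as in the preceding proof, and obtain $\lambda$ by adding weight $k^{-2}$ to every singleton. Expanding the products in $Z$ gives
$$Z(\lambda)\ge\sum_jN_j\,n^{j-k}k^{-2j}.$$
Our count is therefore at most $n^kk^{2s}Z(\lambda)$. Since $|\lambda|=1+1/k$, homogeneity gives $k!\,Z(\lambda)\le3p(\lambda/|\lambda|)$. Now apply Theorem 1, (9), and $k^{2s}\le\exp(k^{1/3}/640)$. □

On a logarithmic scale, recursive choices can exhaust the binomial count of [4] whenever the numbers of equations and of exogenous variables are both large.

**Corollary 2.** *There is an absolute constant $C$ such that, for all $k\ge1$ and $d=n-k\ge1$,*
$$R(n,k)\ge\binom nk\exp\bigl(-C\min(k^{1/3},d^{1/2})\bigr).$$
*In particular, $\log R(n,k)\sim\log\binom nk$ as $\min(k,d)\to\infty$.*

**Proof.** If $k\le2d^{3/2}$, the bound follows from Theorem 3. Otherwise $k>2d$, and we take a system with $k$ variables, $d$ equations and $R(k,d)$ recursive choices.

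Form a new system with a variable $y_e$ for each old equation $e$ and a variable $x_v$ for each old variable $v$. For each $v$, include one equation relating $x_v$ to the $y_e$ with $e\in\mathrm{Occ}(v)$. The new system has $n$ variables and $k$ equations.

Given an old recursive choice $B$, make the $x_v$ with $v\in B$ exogenous. Their equations determine the $y_e$ one at a time, in the order of Definition 2. The other equations then determine the remaining $x_v$. Hence
$$R(n,k)\ge R(k,d)\ge\binom kd\exp(-O(d^{1/3})).$$
Moreover,
$$\binom kd\Big/\binom nd\ge(1-d/k)^d\ge\exp(-2d^2/k)\ge\exp(-d^{1/2}).$$
This proves the bound. The last assertion follows from $\binom nk\ge2^{\min(k,d)}$. □

## 4. Conclusions

For a system with sufficiently many variables relative to its $k$ equations, COA can resolve a fraction $\exp(-\Theta(k^{1/3}))$ of the exogenous choices completely, and no more. Acyclic causal orderings are thus rare in every large system of this kind, but they need not be exponentially rare. The random systems that attain the rate are sparse: a variable occurs in $1+\frac12+\dots+\frac1k$ equations on average. In coding terms, the ideal soliton has the optimal exponent among LT codes for peeling from exactly $k$ symbols. No other distribution of independent symbols improves the power $1/3$.

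Two questions remain open. First, we do not know whether an asymmetric distribution can improve on $\kappa$. The constant in Theorem 1 is far from $\kappa$, and that bound is informative only for very large $k$. Second, our upper bound on the fraction needs $n$ to be at least of order $k^{5/3}$. For $n=2k$, for example, we have the lower bound but no matching upper bound.
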